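# Twist: Learnable Encodings That Survive Leaked Pairs, and What They Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner can outsource regression by mapping its confidential targets to the unit sphere in $\mathbb R^k$ and rotating them secretly. This protection ends once $k$ targets leak together with their encodings. We determine how much leakage an encoding can survive when its decoder must tolerate prediction errors. Suppose that decoding amplifies isotropic squared error by a factor $A$ and that $k^\alpha$ pairs leak, where $\alpha>1$ is not an integer.

*(i)* We give one attack that reconstructs targets on the sphere with normalized error at most $(A-1)/\lfloor\alpha\rfloor+o(1)$, against every measure-preserving encoding. *(ii)* We construct Twist, a family of nonlinear encodings, and show that it forces error at least $\min\{1,(A-1)/\lceil\alpha\rceil\}-o(1)$ on every attack. Each unit of amplification therefore buys one factor of $k$ in tolerated leakage. *(iii)* We show that two rounds of Twist make a fresh target nearly independent of the attacker's view, even after $k^\alpha$ adaptively chosen pairs. The amplification is $O(\alpha)$, which is the optimal order, and the Lipschitz constants of the encoder and decoder do not depend on $k$.

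The guarantees hold against computationally unbounded attackers with arbitrarily many unpaired encodings.

## 1 Introduction

A data owner holds shared inputs $X$ and confidential targets $Y$, and wants a provider to train a predictor on them. It can send encoded targets $Z$ and decode the provider's predictions itself. Decoy, introduced by Segalini et al. [1], reshapes the targets into uniform points on a sphere and applies a secret rotation. Under ideal reshaping, no attack can guarantee a smaller error than guessing the mean target.

That guarantee assumes that no target ever leaks. Over the life of a dataset, some targets will be published, audited or contributed by the attacker. In the experiments of [1], 128 leaked time series reduce the normalized reconstruction error on one dataset to about $0.02$. The authors attribute this to the encoding being a fixed function, whose inverse can be learned. They also report a separate problem: an exactly invertible decoder can amplify prediction errors until the predictions are useless.

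We show that these two problems are tied by a quantitative law. A rotation does not amplify errors, but $k$ pairs determine it. A block cipher survives many pairs, but it destroys approximate predictions. We describe the range between them.

Our construction, Twist, keeps some coordinates fixed and uses them to select a rotation of the others. The selected rotation varies slowly, so nearby targets stay nearby. It is also a random function of high degree, so its values on the leaked records say almost nothing about its value on a new record.

Our **contributions** are as follows.

- **A universal attack.** Low-degree regression inverts every stable decoder from polynomially many pairs (Theorem 1). Enlarging the encoded space does not avoid this (Proposition 2).
- **The privacy–utility frontier.** One round of Twist matches the attack up to an additive one in the exponent (Theorem 3). For an integer $A\ge3$, the largest leak under which the error can remain $1-o(1)$ lies between $k^{A-1-o(1)}$ and $k^{A+o(1)}$ pairs.
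- **Statistical hiding at constant distortion.** For every polynomial leakage budget, two rounds hide every property of a fresh target while changing distances by only a constant factor (Theorem 4). This extends the main bound of [1], up to an arbitrarily small additive loss, from zero pairs to $k^\alpha$ pairs (Corollary 5).
- **Accurate prediction without reconstruction.** A provider can hold a perfect predictor and $k^\alpha$ leaked pairs and still fail to reconstruct, with a key drawn independently of the task (Theorem 6).

The results concern large $k$. We do not optimize absolute constants, and we report no experiments.

## 2 Related Work

**Parametric encodings.** Known input–output attacks on distance-preserving maps go back to Liu et al. [2] and Wong et al. [3]. Fuchsbauer et al. [4] relax exact preservation by scaling and perturbing vectors. Nouyep et al. [5] recently inverted that scheme and two other geometric encodings from a few hundred pairs, using least squares. *These encodings are close to linear, and linear regression breaks them.*

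**Nonlinear encodings.** NeuraCrypt [6] and DAUnTLeSS [7] use secret random networks, and the latter considers the risk that exposed pairs reveal the transformation. Carlini et al. [8] and Xiao et al. [9] prove barriers for encodings that remain learnable, and [9] also gives positive results based on masking and noise. *We know of no earlier encoding that combines distortion independent of the dimension with a proof of security against $k^\alpha$ pairs for arbitrary $\alpha$.*

**Reconstruction bounds and learning theory.** Maeng et al. [10] bound reconstruction error for noisy encoders. Hwang et al. [11] cover deterministic encoders as well, but they treat the encoder as public, and their bound vanishes for encoders of full rank.

Our attack is the low-degree algorithm of Linial, Mansour and Nisan [12], applied on the sphere. The correspondence between degree $d$ and $k^d$ samples is familiar from kernel regression [13]. The link between degree and squared Lipschitz constant appears in [14]. Li et al. [15] prove sampling lower bounds for invertible residual networks. Our rounds follow the pattern of Feistel networks [16] and coupling layers [17]. *The new step is to obtain high degree, exact invertibility, exact measure preservation and bounded distortion in a single map.*

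| Encoding | Leaked pairs | Amplification | Guarantee |
|---|---|---|---|
| Secret rotation [1] | $0$ (broken by $k$) | $1$ | error $1$ |
| Twist, one round | $k^\alpha$ | $\lceil\alpha\rceil+1$ | error $1-o(1)$ |
| Twist, two rounds | $k^\alpha$ | $O(\alpha)$ | statistical hiding |
| Any sphere cipher | $k^\alpha$ | needs $\lfloor\alpha\rfloor+1-o(1)$ | error $1-o(1)$ |

*Table 1. Leakage and decoding cost, for a fixed non-integer $\alpha>1$.*

## 3 Risk from Leaked Pairs

### 3.1 Outsourcing Setting and Threat Model

Let $\mathbb S$ be the unit sphere in $\mathbb R^k$, with $k\ge8$. We write $\mathrm{TV}$ for total variation distance and $C$ for absolute constants. We keep the idealization of [1].

**Assumption 1 (Ideal encoding).** The targets lie in a closed convex set of diameter $\Delta$. Measurable maps $\mathcal E$ and $\mathcal D$ satisfy $\mathcal E(Y)\sim\mathcal N(0,I_k)$. Almost surely, $\mathcal D(\mathcal E(Y))=Y$, and $\mathcal E(\mathcal D(V))=V$ for $V\sim\mathcal N(0,I_k)$.

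The direction $U=\mathcal E(Y)/|\mathcal E(Y)|$ is then uniform on $\mathbb S$ and independent of the radius. Decoy releases a secret rotation of $U$. We let the provider know $\mathcal E$, and we allow a more general secret map.

**Definition 1 (Sphere cipher).** A *sphere cipher* is a random bi-Lipschitz bijection $F$ of $\mathbb S$, every realization of which preserves the uniform measure. The owner releases $Z=F^{-1}(U)$ and decodes with $F$. The *distortion* is at most $L$ if $F$ and $F^{-1}$ are always $L$-Lipschitz. The *amplification* is $\mathbb E\,\mathcal A(F)$, where
$$\mathcal A(f)=\frac{\mathbb E_Z\|\nabla f(Z)\|_F^2}{k-1}.$$
Here $Z$ is uniform and the derivative is taken along the sphere.

To interpret $\mathcal A$, we use standard facts about spherical harmonics [18]. Let $W_\ell(f)$ be the squared $L^2$ norm of the degree-$\ell$ component of $f$. Then
$$\mathcal A(f)=\sum_\ell\mu_\ell W_\ell(f),\qquad \mu_\ell=\frac{\ell(\ell+k-2)}{k-1}\ge\ell. \tag{1}$$
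Let a prediction $Z'$ be uniform among the points of $\mathbb S$ with $\langle Z,Z'\rangle=c$. The Gegenbauer polynomials, normalized by $P_\ell(1)=1$, satisfy $|P_\ell'|\le P_\ell'(1)=\mu_\ell$ on $[-1,1]$. Hence
$$\mathbb E|f(Z')-f(Z)|^2=2\sum_\ell W_\ell(f)\,(1-P_\ell(c))\le\mathcal A(f)\,\mathbb E|Z'-Z|^2,$$
and the two sides have ratio tending to one as $c\to1$. Thus $\mathcal A(f)$ is the worst-case factor by which decoding increases isotropic squared error. Rotations have amplification $1$.

**Definition 2 (Leaked pairs).** The provider makes $m$ adaptive queries to $F$ or $F^{-1}$. Its transcript $\mathcal T$ includes its own randomness. It then receives an independent uniform point $Z$, whose target is $U=F(Z)$. Define
$$\mathrm{mse}_m(F)=\inf\mathbb E|\widehat U(\mathcal T,Z)-U|^2,\qquad
\mathrm{Adv}_m(F)=\sup\mathrm{TV}\big((\mathcal T,Z,U),(\mathcal T,Z,U')\big).$$
Here $U'$ is an independent uniform point, and both extrema range over all providers.

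Guessing the mean has error $1$, so $\mathrm{mse}_m$ is already normalized. Estimates can be projected onto the unit ball, where the loss is at most $4$. This gives $\mathrm{mse}_m\ge1-4\,\mathrm{Adv}_m$.

Random leaked records are a special case of queries. Unpaired encodings of independent records are independent uniform points under every key. The provider can simulate them, so they add nothing. Section 5.3 adds the shared inputs.

### 3.2 Reconstruction by Low-Degree Regression

Polynomials of degree at most $d$ on $\mathbb S$ form a space of dimension $N_d\le2k^d$. Its reproducing kernel satisfies $\mathbb E K_d(Z,z)^2=N_d$. Given the values of a bounded map $f$ at independent uniform points $Z_1,\dots,Z_m$, put
$$\widehat f(z)=\frac1m\sum_{i=1}^mf(Z_i)K_d(Z_i,z).$$
The mean of $\widehat f$ is the projection of $f$ onto this space. Its variance at each point is at most $N_d\sup|f|^2/m$. Therefore
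$$\mathbb E\|\widehat f-f\|_{L^2}^2\le\sum_{\ell>d}W_\ell(f)+\frac{2k^d}{m}\sup|f|^2. \tag{2}$$

**Theorem 1 (Universal attack).** For every sphere cipher with amplification at most $A$ and every integer $d\ge1$,
$$\mathrm{mse}_m(F)\le\frac{A-1}{d}+\frac{2k^d}{m}.$$
The attack uses random pairs and needs no knowledge of the cipher.

*Proof.* Measure preservation gives $W_0(F)=0$ and $\sum_\ell W_\ell(F)=1$. By (1),
$$\mathcal A(F)-1=\sum_{\ell\ge1}(\mu_\ell-1)W_\ell(F)\ge d\sum_{\ell>d}W_\ell(F).$$
Apply (2) and average over the key. ∎

### 3.3 Reconstruction from Larger Encoded Spaces

A similar barrier holds whatever the dimension and distribution of the encodings.

**Proposition 2.** Let $f:\mathbb S\to\mathbb R^h$ be a random encoder with known law, satisfying $|u-u'|\le|f(u)-f(u')|\le L|u-u'|$. From $m+1$ random pairs, the provider can reconstruct a fresh $U$ from $f(U)$ with error at most
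$$8L^2\Big(\frac1{d+1}+\frac{8k^d}{m}\Big).$$

*Proof.* Subtract the first leaked encoding from $f$, which leaves a map bounded by $2L$. Since $\mathcal A(f)\le L^2$, equations (1) and (2) give an estimate of $f$ with squared $L^2$ error at most $e=L^2/(d+1)+8L^2k^d/m$.

Draw $f'$ from the posterior law of $f$ given the pairs. The posterior mean is the best estimate, so $\mathbb E\|f'-f\|_{L^2}^2\le2e$. Output a point $\widehat U$ that minimizes $|f'(\widehat U)-f(U)|$. Then
$$|\widehat U-U|\le|f'(\widehat U)-f'(U)|\le2|f'(U)-f(U)|.$$
Square and take expectations. ∎

No such encoder with bounded $L$ survives all polynomial budgets. We now show that each fixed polynomial budget can be survived.

## 4 Twist

### 4.1 Framework Overview

Twist replaces the secret rotation by one or two *rounds*. A round splits the coordinates into a control block $x\in\mathbb R^q$, a moving block $w\in\mathbb R^t$ and a possibly empty remainder. It has three ingredients:

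- a public Lipschitz *feature map* $\Phi:\mathbb R^q\to\mathbb R^M$ with $|\Phi(x)|=1$;
- a public smooth *rule* $R:\mathbb R^p\to SO(t)$;
- a secret *key* $G\in\mathbb R^{p\times M}$ with independent standard Gaussian entries.

The round changes only the moving block:
$$w\longmapsto R(g)w,\qquad g=G\Phi(x).$$
The control is unchanged, so the inverse uses $R(g)^\top$. Given all other coordinates of a uniform point, $w$ is uniform on a sphere. Every round is therefore a sphere cipher. For each fixed $x$, the vector $g$ is standard Gaussian.

We always list rounds in decoding order.

### 4.2 Design

**Features.** Let $q=Bjs\le k/2$, and split the control into pieces $x_{b,i}\in\mathbb R^s$ with $b\le B$ and $i\le j$. Let $\sigma$ be a $(\Lambda/\sqrt s)$-Lipschitz map from $\mathbb R^s$ to the unit sphere of $\mathbb R^{s+1}$. Set
$$\Phi(x)=\frac1{\sqrt B}\bigoplus_{b=1}^B\bigotimes_{i=1}^j\sigma\big(\sqrt k\,x_{b,i}\big).$$
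We use two choices of $\sigma$. Each comes with a number $N$ that measures how widely $\Phi$ is spread.

- *Dense features.* Take $B=1$ and $\sigma(y)=(\cos\theta,\ \sin\theta\cdot y/|y|)$, where $\theta=\min\{\pi/2,\ \pi|y|/\sqrt s\}$. Here $\Lambda=\pi$ and $N=(s/3)^j$.
- *Sparse features.* Take $s=1$, $0<\eta\le1/2$ and $\sigma(y)=(\cos\theta,\sin\theta)$. The angle $\theta$ is $0$ for $y\le-\eta$, is $\pi/2$ for $y\ge\eta$, and is linear in between. Here $\Lambda=1/\eta$ and $N=(2/(1+\eta))^j$.

The spread multiplies across the $j$ factors, while the squared derivatives only add. This is what makes leakage tolerance exponential in the amplification.

**Lemma 1 (Features).** Let $x$ be the control block of a uniform point.

(a) Almost everywhere, $|\partial_v\Phi|^2\le\Lambda^2jk|v|^2/q$. In particular, $\|\nabla_x\Phi\|_F^2\le\Lambda^2jk$.

(b) $\mathbb E\,\Phi(x)\Phi(x)^\top\preceq I/N$.

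(c) For dense features with $j$ fixed and $s\to\infty$, $\mathbb E\|\nabla_x\Phi\|_F^2=(1+o(1))jk$.

(d) Sparse features have at most $B(1+\eta)^j$ nonzero entries in expectation.

Appendix A gives the proof.

**Rules.** The *gain* of a rule is $\kappa(g)=\sup_{|w|=1}\|\nabla_g(R(g)w)\|_F^2$. We use three rules.

*The phase rule* has $p=1$ and $R(g)=\exp(\gamma gJ)$. Here $t$ is even and $J$ is skew-symmetric and orthogonal. Its gain is $\gamma^2$.

*The Clifford rule* requires $2^p$ to divide $t$. It uses anticommuting skew-symmetric orthogonal matrices $J_1,\dots,J_p$. These are copies of left multiplication by the generators of the real Clifford algebra with $e_i^2=-1$. For an angle $\varphi\in[0,\pi/2]$, put $\theta=\varphi|g|/\sqrt p$ and
$$R(g)=\exp\Big(\frac{\varphi}{\sqrt p}\sum_ig_iJ_i\Big)=\cos\theta\,I+\sin\theta\sum_i\frac{g_i}{|g|}J_i.$$
For a unit vector $w$, the vectors $w,J_1w,\dots,J_pw$ are orthonormal. Differentiating radially and tangentially in $g$, and using the symmetry $g\mapsto-g$, gives
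$$\kappa(g)=\frac{\varphi^2}{p}+\frac{(p-1)\sin^2\theta}{|g|^2}\le\varphi^2,\qquad\mathbb ER(g)=(\mathbb E\cos\theta)\,I. \tag{3}$$

*The mixing rule* has $p=t(t-1)$ and $R(g)=e^{\tau H'}e^{\tau H}$. The matrices $H$ and $H'$ are skew-symmetric, and their entries above the diagonal are the coordinates of $g/\sqrt t$.

**Lemma 2 (Mixing rule).** For every sufficiently large $t$, there is $\tau\in(0,2)$ with the following properties.

(a) The gain is at most $8$ everywhere.

(b) For standard Gaussian $g$ and every unit vector $w$, the law of $R(g)w$ is within total variation $24/\sqrt t$ of uniform.

(c) With probability at least $1-je^{-t}$ over the key, the round and its inverse have Lipschitz constant at most
$$C\Lambda j\Big(\sqrt{k/q}+\sqrt{k\log(9j)/t}\Big).$$

Appendix B gives the proof.

## 5 Privacy Analysis

Two lemmas underlie all our guarantees. The first bounds the error that a round adds. The second shows that a new record behaves as though it had its own independent key.

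**Lemma 3 (Cost of a round).** Let $F$ be one round. For almost every $z$ and every tangent vector $v$ at $z$,
$$\mathbb E\big[|\partial_vF(z)|^2\mid g\big]\le|v|^2+\kappa(g)\,|w|^2\,|\partial_v\Phi|^2.$$

*Proof.* Since $|\Phi|=1$, we have $\partial_v\Phi\perp\Phi$. Thus $G\partial_v\Phi\sim\mathcal N(0,|\partial_v\Phi|^2I_p)$ is independent of $g$. The derivative $\partial_vF$ is an orthogonal image of $v$ plus the derivative of $R(g)w$ in the direction $G\partial_v\Phi$. Given $g$, the second term has mean zero and second moment at most $\kappa(g)|w|^2|\partial_v\Phi|^2$. ∎

**Lemma 4 (Fresh rotations).** Let $F$ be a composition of rounds with independent keys and parameters $(p_r,N_r)$. Compute $U^\circ$ from $Z$ as $F$ does, but with an independent standard Gaussian $g$ in each round. For every provider that makes $m$ queries,
$$\mathrm{TV}\big((\mathcal T,Z,F(Z)),(\mathcal T,Z,U^\circ)\big)\le\sum_r2\sqrt{p_rm/N_r}.$$

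*Proof.* Add to the transcript every product $G\Phi(x)$ used to answer a query. In either direction, each feature vector is determined by the values revealed before it. The transcript therefore consists of adaptive matrix–vector queries to independent Gaussian matrices.

For one round, let $\Pi$ project onto the span of its queried features, so that $\operatorname{rank}\Pi\le m$. Orthogonalize these features in the order queried. Each new direction reveals a fresh standard Gaussian vector. It follows that $\mathbb E\|G\Pi\|_F^2\le pm$. It also follows that, given the transcript, the keys remain independent and standard Gaussian on the unqueried subspaces.

Consider the first round applied to $Z$. Given $\mathcal T$ and $Z$,
$$g\sim\mathcal N\big(\nu,(1-\rho)I_p\big),\qquad\nu=G\Pi\Phi(x),\quad\rho=|\Pi\Phi(x)|^2,$$
independently of the later keys. Lemma 1(b) gives $\mathbb E\rho\le m/N$ and $\mathbb E|\nu|^2\le pm/N$.

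We use two elementary bounds for a real variable $\xi$ with unimodal density $f$:
$$\mathrm{TV}(\xi+a,\xi)\le|a|\sup f,\qquad\mathrm{TV}(b\xi,\xi)\le1-b\quad(0\le b\le1). \tag{4}$$
The second requires the mode to be $0$, and follows from $f(x)\ge f(x/b)$.

Apply the first bound along $\nu$ and the second in each coordinate. The conditional law of $g$ is within $|\nu|+p\rho$ of standard Gaussian. On average this is at most $\sqrt{pm/N}+pm/N$. Since total variation is at most $1$, replacing $g$ by a fresh Gaussian costs at most $2\sqrt{pm/N}$.

After this replacement, the output of the round is uniform and independent of the transcript and all keys. The same argument then applies to the next round. ∎

### 5.1 Reconstruction Error after One Round

**Theorem 3 (Privacy–utility frontier).** Fix $A\ge1$ and a non-integer $\alpha>1$, and let $m=\lfloor k^\alpha\rfloor$. Let $\mathsf P_k$ be the supremum of $\mathrm{mse}_m(F)$ over sphere ciphers with amplification at most $A$. As $k\to\infty$,
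$$\min\Big\{1,\frac{A-1}{\lceil\alpha\rceil}\Big\}-o(1)\ \le\ \mathsf P_k\ \le\ \min\Big\{1,\frac{A-1}{\lfloor\alpha\rfloor}\Big\}+o(1).$$
The lower bound holds even if we also require $\mathbb E\,\mathcal A(F^{-1})\le A$.

*Proof.* The upper bound follows from Theorem 1 with $d=\lfloor\alpha\rfloor$, together with the option of guessing the mean.

For the lower bound, assume $A>1$. Use one round with dense features and the Clifford rule, where
$$j=\lceil\alpha\rceil,\qquad s=\lfloor k/\log k\rfloor,\qquad p=\lfloor\tfrac12\log_2k\rfloor.$$
Let $t$ be the largest multiple of $2^p$ that is at most $k-js$. Then $t/k\to1$.

Since $|g|^2/p\to1$ in probability, (3) and bounded convergence give $\mathbb E\kappa(g)\to\sin^2\varphi$ and $\mathbb E\cos\theta\to\cos\varphi$. By Lemmas 3 and 1(c),
$$\mathbb E\,\mathcal A(F)\le1+j\sin^2\varphi+o(1).$$
The inverse is the round with key $-G$, so it obeys the same bound.

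We have $N=k^{j-o(1)}$, so $pm/N\to0$. By Lemma 4, we may replace $U$ by $U^\circ$ at a cost of $o(1)$ in the error. Given $\mathcal T$ and $Z$, the moving block of $U^\circ$ has norm $|w|$ and mean $(\mathbb E\cos\theta)w$. Every estimate of $U^\circ$ therefore has error at least
$$\mathbb E|w|^2\big(1-(\mathbb E\cos\theta)^2\big)=\sin^2\varphi-o(1).$$
Every $\varphi$ with $\sin^2\varphi<\min\{1,(A-1)/j\}$ is admissible for large $k$. Take the supremum over such $\varphi$. ∎

### 5.2 Statistical Hiding after Two Rounds

One round exposes its control block, so a large squared error does not protect every property of the target. A second round repairs this.

**Theorem 4 (Statistical hiding).** Let $\alpha\ge1$, $0<\varepsilon\le1$, $k\ge C(\alpha/\varepsilon)^5$ and $m\le k^\alpha$.

(a) There is a sphere cipher with $\mathrm{Adv}_m\le\varepsilon$, amplification at most $C\alpha$, and distortion at most $C\alpha^4/\varepsilon$.

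(b) There is a sphere cipher with $\mathrm{Adv}_m\le\varepsilon$, amplification at most $C\alpha^3\log k$, and distortion at most $C\alpha^8(\log k)^4/\varepsilon$, for which encoding or decoding a uniform point reads $O(k^4)$ key entries in expectation.

The amplification in (a) has the optimal order. Indeed, suppose $\mathrm{Adv}_m\le1/16$ with $m=\lfloor k^\alpha\rfloor$ and $\alpha\ge2$. Then $\mathrm{mse}_m\ge3/4$, and Theorem 1 with $d=\lfloor\alpha\rfloor-1$ forces $A\ge\alpha/2$.

In (b), the exponent of the work per record does not depend on $\alpha$. Taking $\alpha=\log k$ gives security against $k^{\log k}$ pairs, with polylogarithmic distortion for fixed $\varepsilon$.

Rotating two complementary blocks would preserve their norms. We therefore let the moving blocks overlap. The next lemma shows that two such rotations suffice.

**Lemma 5 (Two rotations mix).** Let $q\ge1$ and $q+2\le t<k$, and let $Z$ be uniform. Apply a Haar rotation to its last $k-q$ coordinates, and then an independent Haar rotation to the first $t$ coordinates. The result $U^*$ satisfies
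$$\mathrm{TV}\big((Z,U^*),(Z,U')\big)\le\sqrt{2q/(t-q)},$$
where $U'$ is an independent uniform point.

*Proof.* Given $Z$, the law of $U^*$ is invariant under $O(t)\times O(k-t)$. It is therefore determined by the law of the squared norm of the last $k-t$ coordinates. This squared norm is $\beta_1\beta_2$, where
$$\beta_1\sim\mathrm{Beta}\big(\tfrac{k-q}2,\tfrac q2\big),\qquad\beta_2\sim\mathrm{Beta}\big(\tfrac{k-t}2,\tfrac{t-q}2\big).$$
Here $\beta_1$ is a function of $Z$, and $\beta_2$ is independent of $Z$. Replacing $\beta_1$ by an independent copy $\beta_1'$ produces the law of $U'$.

The density of $\log\beta_2$ is proportional to $e^{y(k-t)/2}(1-e^y)^{(t-q)/2-1}$, which is log-concave. A log-concave density is bounded by the reciprocal of its standard deviation [19, Lemma 5.5]. By (4) and convexity, the distance is at most
$$\frac{\mathbb E|\log\beta_1-\log\beta_1'|}{\sqrt{\operatorname{Var}\log\beta_2}}\le\sqrt{\frac{2\operatorname{Var}\log\beta_1}{\operatorname{Var}\log\beta_2}}.$$

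The logarithm of a $\mathrm{Beta}(a,b)$ variable has variance $\int_a^{a+b}|\psi''|$, where $\psi$ is the digamma function. The function $|\psi''|$ is decreasing. For $\beta_1$ the interval is $[\frac{k-q}2,\frac k2]$, and for $\beta_2$ it is $[\frac{k-t}2,\frac{k-q}2]$. The ratio of the variances is thus at most $q/(t-q)$. ∎

*Proof of Theorem 4.*

**Parameters.** For (a), use dense features with $j=2\lceil\alpha\rceil+6$. For (b), use sparse features with $j=\lceil4(\alpha+3)\log k\rceil$ and $\eta=(\log k)/j$, so that $\Lambda\le C\alpha$. In both cases $\Lambda\ge2$. Put
$$t=\lfloor k/(\Lambda^2j)\rfloor\le k/4.$$
Let $q_1$ be the largest multiple of $j$ that is at most $\varepsilon^2t/20$. Let $q_2$ be the largest multiple of $j$ that is at most $k/2$.

The hypothesis on $k$ makes $\varepsilon^2t/j$ larger than any prescribed constant, and larger than $120\sqrt k$ in case (a). Hence $q_1\ge\varepsilon^2t/40$ and $q_2\ge k/4$.

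Let $F=F_2\circ F_1$, where both rounds use the mixing rule.

- $F_1$ is controlled by the first $q_1$ coordinates and moves all the others.
- $F_2$ is controlled by the last $q_2$ coordinates and moves the first $t$.

Both rounds have $p\le k^2$ and $N\ge k^{\alpha+3}$. In (a) this holds because $s=q_r/j\ge3\sqrt k$. In (b) it holds because $N\ge(4/3)^j\ge e^{j/4}$.

**Hiding.** By Lemma 4, replacing both vectors $g$ by fresh Gaussians costs at most $4/\sqrt k$. The challenge pair is then independent of the transcript. By Lemma 2(b), replacing both rules by Haar rotations costs at most $48/\sqrt t$. Lemma 5 gives
$$\mathrm{Adv}_m(F)\le\frac4{\sqrt k}+\frac{48}{\sqrt t}+\sqrt{\frac{2q_1}{t-q_1}}\le\frac{\varepsilon}{3}+\frac{\varepsilon}{3}.$$

**Amplification.** Let $w_2$ be the first $t$ coordinates of $F_1(Z)$. Lemma 1(a) gives $|\partial_v\Phi|^2\le4\Lambda^2j|v|^2$ for the second round. Averaging over the second key with Lemma 3,
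$$\mathbb E_{G_2}\|\nabla F(Z)\|_F^2\le\big(1+32\Lambda^2j|w_2|^2\big)\|\nabla F_1(Z)\|_F^2.$$
The vector $w_2$ is determined by $Z$ and the first round's vector $g_1$. The same two lemmas give
$$\mathbb E\big[\|\nabla F_1(Z)\|_F^2\mid Z,g_1\big]\le k-1+8\Lambda^2jk.$$
Finally, $\mathbb E|w_2|^2=t/k\le1/(\Lambda^2j)$. The amplification is therefore at most $33(1+16\Lambda^2j)$. Keeping the second moving block small is what prevents the costs of the two rounds from multiplying.

**Distortion.** We have $k/q_1\le80\Lambda^2j/\varepsilon^2$ and $k/t\le2\Lambda^2j$. By Lemma 2(c), outside an event of probability $2je^{-t}$, the two rounds have distortions at most $C\Lambda^2j^{3/2}/\varepsilon$ and $C\Lambda^2j^2$. Their composition has distortion at most $C\Lambda^4j^4/\varepsilon$.

On the exceptional event, redefine $F$ to be the identity. This adds at most $1$ to the amplification and at most $4je^{-t}\le\varepsilon/3$ to the advantage. Substituting $\Lambda$ and $j$ gives the stated bounds.

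**Key access.** In (b), Lemma 1(d) shows that each round reads at most $B(1+\eta)^j\le k^2$ columns of its key in expectation. Each column has at most $k^2$ entries. ∎

The key in (b) can be sampled lazily if the exceptional event is left untested. The distortion bound then fails with probability at most $2je^{-t}$.

### 5.3 Reconstruction with Shared Inputs

The provider now observes $\mathcal O=\{(X_i,Z_i)\}_{i=1}^n$. The records are independent and identically distributed, and $n>m$ is arbitrary. Following [1], a target set $\{\widetilde Y_i\}$ is *indistinguishable* if each $\widetilde Y_i$ has the target distribution and some encoder satisfying Assumption 1 maps every $\widetilde Y_i$ to the direction $Z_i$.

**Corollary 5.** Suppose that Assumption 1 and the hypotheses of Theorem 4 hold. Consider any attack that receives $\mathcal O$ and the first $m$ targets. There is an indistinguishable target set such that, when $\widetilde Y_1,\dots,\widetilde Y_m$ are the leaked targets,
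$$\frac1{n-m}\sum_{i>m}\mathbb E|Y_i^{\rm rec}-\widetilde Y_i|^2\ge\operatorname{Var}(Y)-\varepsilon\Delta^2.$$
Its encoder is $\mathcal E$ followed by a map of directions with distortion at most $C\alpha^4/\varepsilon$.

*Proof.* Independently of $\mathcal O$, draw $F$ from Theorem 4(a) and independent radii $r_i$ distributed as $|\mathcal E(Y)|$. Put $\widetilde Y_i=\mathcal D(r_iF(Z_i))$. For each fixed $F$, this set is indistinguishable through the encoder
$$y\mapsto|\mathcal E(y)|\,F^{-1}\big(\mathcal E(y)/|\mathcal E(y)|\big).$$

Fix $i>m$. A provider in Definition 2 can generate the attack's input. It samples the other records and their radii, queries $F$ at $Z_1,\dots,Z_m$, receives $Z_i$, and samples $X_i$ given $Z_i$.

If $F(Z_i)$ is replaced by an independent uniform point, then $\widetilde Y_i$ is independent of this input, and the error is at least $\operatorname{Var}(Y)$. Projecting reconstructions onto the target domain bounds the loss by $\Delta^2$. The replacement therefore changes the error by at most $\varepsilon\Delta^2$. Average over $i$ and choose an $F$ that attains at least the average. ∎

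As in [1], this worst case ranges over target sets and encoders together. It therefore lets the relation between $X$ and $Y$ depend on the key. The next theorem removes that dependence for squared error on the sphere.

**Theorem 6 (Key independent of the task).** Fix $A>1$ and a non-integer $\alpha>1$, and let $m=\lfloor k^\alpha\rfloor$. For large $k$ there is a sphere cipher $F_G$ with amplification at most $A$ and the following property.

Let $(X,U_0)$ have any law with $U_0$ uniform, and consider the tasks $U=F_{G_0}(U_0)$ indexed by $G_0$. The owner draws its key $G$ independently of the task and the data. For every attack that receives $\mathcal O$ and the first $m$ targets, there is a task on which its average error over the remaining targets is at least
$$1-\exp\Big(-\frac{A-1}{2\lceil\alpha\rceil}\Big)-o(1).$$
This holds even if the provider is also given the exact law of $(X,Z)$.

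*Proof.* Use one round with the features of Theorem 3 and the phase rule, on the largest available even-dimensional moving block. By Lemmas 3 and 1(c), we can take $\gamma^2=(A-1)/\lceil\alpha\rceil-o(1)$. These rounds satisfy $F_G\circ F_{G'}=F_{G+G'}$.

Let $G_0$ be an independent copy of $G$, and put $G_\pm=(G_0\pm G)/\sqrt2$. These two keys are independent and standard Gaussian. We have
$$Z=F_{\sqrt2G_-}(U_0),\qquad U=F_{G_+/\sqrt2}(Z'),\qquad\text{where }Z'=F_{G_-/\sqrt2}(U_0).$$

Give the provider the law of $(X,U_0)$, the key $G_-$ and every $(X_i,U_{0,i})$. This determines $\mathcal O$ and the law of $(X,Z)$, and it is independent of $G_+$. Given $G_-$, the points $Z_i'$ are independent and uniform.

What remains is the problem of Definition 2 for one phase round with parameter $\gamma/\sqrt2$ and key $G_+$. That rule has mean $e^{-\gamma^2/4}I$. As in Theorem 3, Lemma 4 gives error at least $1-e^{-\gamma^2/2}-o(1)$. Some fixed $G_0$ attains at least this average. ∎

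Up to $o(1)$, this bound is at least one third of the lower bound in Theorem 3. When $X=U_0$, the provider in Theorem 6 predicts every encoding exactly, and the owner decodes every prediction exactly. On the same tasks, a secret rotation would reveal all targets after $k$ pairs.

Some uncertainty about the task is necessary. No encoding can hide what a provider already knows how to infer from $X$.

### 5.4 Decoding and Training Cost

A cipher with distortion $L$ controls all prediction errors, whether or not they are isotropic. Projecting a prediction onto $\mathbb S$ at most doubles its distance to $Z$. The decoded squared error on the sphere is therefore at most $4L^2$ times the encoded squared error.

Such a cipher also preserves smoothness of the task. If $U$ is a $\beta$-Lipschitz function of $X$, then $Z$ is an $L\beta$-Lipschitz function of $X$. For example, if $X$ is uniform on $\mathbb S$, regression on $n$ records as in (2) gives decoded error at most
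$$4L^2\Big(\frac{L^2\beta^2}{d+1}+\frac{2k^d}{n}\Big).$$
For Theorem 4(a) with $\alpha$, $\varepsilon$ and $\beta$ fixed, polynomially many records thus reach any fixed accuracy.

The training set must be larger than the leakage budget. Suppose $\mathrm{Adv}_m\le\varepsilon$ and the key is independent of the task. A training set of $n\le m$ records can be generated by queries to $F^{-1}$, and a test input can be sampled given $U$. By Definition 2, every predictor trained on that set has encoded error at least $1-4\varepsilon$. This cost applies to every hiding cipher. The intended regime is a large training set of which a small fraction leaks.

## 6 Conclusion

The number of leaked pairs that a sphere cipher can survive is governed by how much its decoder amplifies error. Amplification $A$ permits about $k^A$ pairs and no more. Constant distortion is enough to hide a fresh target statistically against any fixed polynomial budget.

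Three questions remain. The bounds in Theorem 3 differ by one in the denominator. With shared inputs and a key independent of the task, we prove a squared-error bound but not statistical hiding. Finally, all our guarantees assume ideal reshaping and independent records, so they do not cover a target whose time window overlaps a leaked one.

## Appendix A. Properties of the Features

*Proof of Lemma 1.* Write $y_{b,i}=\sqrt k\,x_{b,i}$ and $\sigma_{b,i}=\sigma(y_{b,i})$. For dense features, the radial and tangential derivatives of $\sigma$ are orthogonal, and each has size at most $\pi/\sqrt s$. For sparse features, $|\sigma'|\le\pi/(4\eta)$. This verifies the stated values of $\Lambda$.

(a) Each $\sigma_{b,i}$ is orthogonal to its own derivative, so the terms in the product rule are orthogonal. Therefore
$$|\partial_v\Phi|^2=\frac1B\sum_{b,i}|\partial_v\sigma_{b,i}|^2\le\frac{\Lambda^2k}{Bs}|v|^2=\frac{\Lambda^2jk}{q}|v|^2. \tag{5}$$
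Summing over the $q$ coordinate directions gives the second claim.

(b) Let $\Phi_b=\bigotimes_i\sigma_{b,i}$. For $a=(a_b)_b$, Cauchy–Schwarz gives $\langle a,\Phi\rangle^2\le\sum_b\langle a_b,\Phi_b\rangle^2$. It suffices to bound the second moment of one $\Phi_b$.

Condition on the lengths of all pieces. Their directions are then independent and uniform, so this second moment is a tensor product.

For dense features, call a piece *short* if $|y_{b,i}|<\sqrt s/2$. Its factor has operator norm at most $1/s+\mathbf 1_{\rm short}$. By [20, Lemma 2.2], the squared norm of $h<k$ coordinates of a uniform point is at most $\beta h/k$ with probability at most $\exp(\frac h2(1-\beta+\log\beta))$, for $\beta<1$. With $\beta=1/4$, any $r$ given pieces are all short with probability at most $e^{-rs/4}$. Expanding the product and taking expectations gives the bound
$$(1/s+e^{-s/4})^j\le(3/s)^j.$$

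For sparse features, call a piece short if $|y_{b,i}|<\eta$. Any other piece is mapped to one of the two basis vectors with equal probability. Each factor therefore has norm at most $(1+\mathbf 1_{\rm short})/2$. The joint density of $r\le k-2$ scaled coordinates is at most
$$\frac{\Gamma(k/2)}{\Gamma((k-r)/2)\,(\pi k)^{r/2}}\le(2\pi)^{-r/2}.$$
So $r$ given pieces are all short with probability at most $\eta^r$, and
$$\mathbb E\prod_{i=1}^j(1+\mathbf 1_{\text{piece }i\text{ short}})\le(1+\eta)^j. \tag{6}$$
Dividing by $2^j$ proves (b).

(c) By (5), $\|\nabla_x\Phi\|_F^2=k\sum_i\|\nabla\sigma(y_{1,i})\|_F^2$. Each summand is at most $\pi^2$, and it equals $(s-1)/|y_{1,i}|^2$ when the piece is not short. Since $|y_{1,i}|^2/s\to1$ in probability, bounded convergence proves the claim.

(d) The number of nonzero entries of $\Phi_b$ is at most the product in (6). ∎

## Appendix B. Properties of the Mixing Rule

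*Proof of Lemma 2.* The matrix $iH$ is Hermitian. Its entries above the diagonal are independent, identically distributed and centered, with variance $1/t$. By Wigner's theorem [21, Theorem 2.5], its empirical spectral distribution converges to the semicircle law on $[-2,2]$. Thus
$$\frac1t\,\mathbb E\operatorname{tr}e^{2H}\longrightarrow\sum_{r\ge0}\frac{(-4)^r}{r!\,(r+1)!}=-0.033\ldots<0.$$
For large $t$, continuity gives $\tau\in(0,2)$ with $\mathbb E\operatorname{tr}e^{\tau H}=0$. Fix this $\tau$.

Let $E_{ab}=e_ae_b^\top-e_be_a^\top$ for $a<b$. The derivative of $e^{\tau H}$ in the corresponding Gaussian coordinate is
$$\frac{\tau}{\sqrt t}\int_0^1e^{r\tau H}E_{ab}\,e^{(1-r)\tau H}\,dr. \tag{7}$$
For unit vectors $u$ and $u'$,
$$\sum_{a<b}|E_{ab}u|^2=t-1,\qquad\sum_{a<b}(u^\top E_{ab}u')^2=1-\langle u,u'\rangle^2\le1. \tag{8}$$

(a) By (7), (8) and Jensen's inequality, each exponential contributes at most $\tau^2\le4$ to the gain.

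(b) The law of $e^{\tau H}$ is invariant under orthogonal conjugation. Hence $c=\langle w,e^{\tau H}w\rangle$ has mean zero. Given $c$, the component of $e^{\tau H}w$ orthogonal to $w$ has a uniform direction. The Gaussian Poincaré inequality, with (7) and (8), gives $\mathbb Ec^2\le4/t$.

Apply the same decomposition to the second exponential. This gives
$$\langle w,R(g)w\rangle\overset{d}{=}cc'+\sqrt{1-c^2}\sqrt{1-c'^2}\,\xi,$$
where $c$, $c'$ and $\xi$ are independent. The variable $c'$ is a copy of $c$, and $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{t-1}$. The density of $\xi$ is symmetric, unimodal and at most $\sqrt t$. By (4),
$$\mathrm{TV}\big(\langle w,R(g)w\rangle,\xi\big)\le\sqrt t\,\mathbb E|cc'|+\mathbb E(c^2+c'^2)\le12/\sqrt t.$$

The same bound holds if the second exponential is replaced by a Haar rotation, for which $\mathbb Ec'^2=1/t$. In that case the output is uniform. Both output laws are invariant under the stabilizer of $w$, so their distance equals the distance between the two inner products. The triangle inequality gives $24/\sqrt t$.

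(c) Write $H[\phi]$ for the matrix $H$ built from $G\phi$. It is linear in $\phi\in\mathbb R^M$. Fix $i\le j$, and consider the multilinear form
$$\Psi(a_1,\dots,a_j,u,u')=u^\top H\Big[\bigoplus_ba_{1,b}\otimes\dots\otimes a_{j,b}\Big]u',\qquad a_l\in(\mathbb R^{s+1})^B.$$
Let $u$, $u'$ and $a_i$ range over Euclidean unit balls. For $l\ne i$, let $a_l$ range over the unit ball of the norm $\max_b|a_{l,b}|$. The argument of $H$ then has norm at most $1$. By (8), each value of $\Psi$ is a centered Gaussian with variance at most $1/t$.

Choose a $1/(4j)$-net for each $a_l$ in its own norm, and $1/8$-nets for $u$ and $u'$. The product of these nets has at most $(9j)^{2q}17^{2t}$ points. The net radii sum to $1/2$, so multilinearity shows that $\sup|\Psi|$ is at most twice the maximum on the net. A Gaussian tail bound and a union bound give
$$\sup|\Psi|\le S:=C\Big(1+\sqrt{q\log(9j)/t}\Big)$$
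with probability at least $1-e^{-t}/2$. This holds for every $i$, and for both $H$ and $H'$, with probability at least $1-je^{-t}$.

The derivative $\partial_v\Phi$ is a sum of $j$ arguments of the form above. In the $i$th, $a_i=B^{-1/2}(\partial_v\sigma_{b,i})_b$, and $a_l=(\sigma_{b,l})_b$ for $l\ne i$. By (5) and Cauchy–Schwarz,
$$\|H[\partial_v\Phi]\|_{\rm op}\le S\sqrt j\,|\partial_v\Phi|\le S\Lambda j\sqrt{k/q}\,|v|,$$
and likewise for $H'$. The exponential is $1$-Lipschitz in operator norm on skew-symmetric matrices. Hence $x\mapsto R(G\Phi(x))$ is $4S\Lambda j\sqrt{k/q}$-Lipschitz in operator norm. Since $|w|\le1$, the round and its inverse have Lipschitz constant at most $1+4S\Lambda j\sqrt{k/q}$, which gives the stated bound. ∎
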